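\documentclass[letter,twocolumn]{jpsj3}
\usepackage{amsthm}
\usepackage{txfonts}

\newtheorem{proposition}{Proposition}

\title{Boundary Cancellation in Score-Hamiltonian Sampling without an Adiabatic Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\inst{}

\abst{
Ohzeki's boundary-cancellation law describes imaginary-time sampling with a learned counterdiabatic term: a schedule with $r$ vanishing derivatives at the final time leaves a squared Hellinger error of order $T^{-2r-2}$, with an explicit coefficient.
We give a short, self-contained proof.
An energy inequality keeps the state within $O(T^{-1/2})$ of the ground state.
This crude bound allows the Hamiltonian to be frozen at its final value, after which the exponent and the coefficient both come from one Gamma integral.
The argument is the same for every $r$ and uses neither an adiabatic series nor repeated integration by parts.
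It also yields the coefficient for every admissible schedule, together with a remainder estimate.
}

\begin{document}
\maketitle

{\it Introduction.---}
A diffusion model produces samples by following a path of densities from noise to data.\cite{Ho,Song}
The square root of each density is the ground state of a Score Hamiltonian, so generation can be studied as adiabatic transport.\cite{HalmosHanin}
Ohzeki\cite{Ohzeki} considered this transport in imaginary time, assisted by a counterdiabatic (CD) term\cite{Kato,Berry} built from a trained score.
His Proposition~1 gives the order and the coefficient of the error left by imperfect training when the schedule is flat at the final time.

Boundary cancellation is usually derived by expanding the evolving state in powers of the inverse duration $1/T$.
Morita and Nishimori\cite{Morita,MoritaNishimori} work in the instantaneous eigenbasis and integrate by parts repeatedly, and Ohzeki's derivation is a brief appeal to their method.
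Kaneko and Nishimori\cite{KanekoNishimori} developed the first-order expansion for imaginary-time dynamics that does not conserve the norm.
For trace-preserving dissipative dynamics, Campos Venuti and Lidar\cite{VenutiLidar} proved terminal cancellation from the slow-manifold expansion of Avron, Fraas, Graf, and Grech.\cite{Avron}
That route constructs correction terms recursively, shows that the first $r$ vanish at the endpoint, and bounds the remainder.
For the learned CD problem, the recursion must also accommodate a term of order one in the generator and a changing normalization.

The point of this Letter is that no expansion is needed.
In the final time window of length $1/T$, freezing the Hamiltonian produces an error of the same order as the forcing, multiplied by the deviation from the ground state.
Any bound showing that this deviation tends to zero therefore gives the exact leading term, for all $r$ at once.
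Such a bound follows by completing a square.

The tools are classical: Kato's parallel-transport gauge,\cite{Kato} Gronwall's inequality, variation of constants with frozen coefficients, and the endpoint evaluation of a Laplace integral.\cite{Olver}
The model, the error law, and the use of a deviation equation are due to Ohzeki, who also noted that scalar shifts of the CD term do not affect the normalized state.
Our contribution is the proof.

{\it Learned counterdiabatic transport.---}
We work on a fixed finite grid and absorb the quadrature weights into the amplitudes.
States are then real vectors with the Euclidean inner product $\langle\cdot,\cdot\rangle$, and the squared Hellinger distance is
$H^2(q,p)=\frac12\|\sqrt q-\sqrt p\|^2$.
Let $\rho_\lambda$, $0\le\lambda\le1$, be a smooth path of positive probability vectors.
Its amplitude $\phi_\lambda=\sqrt{\rho_\lambda}$ is a unit vector and a zero mode of the Score Hamiltonian $\widehat H_\lambda$.
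The exact CD connection is multiplication by $C_\lambda=\partial_\lambda\log\phi_\lambda$, so that $C_\lambda\phi_\lambda=\partial_\lambda\phi_\lambda$.
Training supplies a real approximation $C^\theta_\lambda$, with residual $\delta C_\lambda=C^\theta_\lambda-C_\lambda$.

Given a schedule $\lambda(s)$, $0\le s\le1$, and a duration $T$, the state solves
\begin{equation}
  \partial_s\chi_s=\bigl[-T\widehat H_{\lambda(s)}+\lambda'(s)C^\theta_{\lambda(s)}\bigr]\chi_s,
  \qquad \chi_0=\phi_0.
  \label{eq:evolution}
\end{equation}
The output density is $q_T=|\varphi_1|^2$, taken entrywise, where $\varphi_1=\chi_1/\|\chi_1\|$.
We write $Q_\lambda$ for the orthogonal projector onto $\phi_\lambda^\perp$.
The reduced resolvent $\mathcal R_1$ equals $\widehat H_1^{-1}$ on $\phi_1^\perp$ and annihilates $\phi_1$.

{\it Boundary cancellation.---}
The following statement contains both assertions of Ohzeki's proposition, under the same hypotheses.

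\begin{proposition}[Terminal error of learned CD transport]
\label{prop:main}
Let $\widehat H_\lambda$ be a smooth family of real symmetric matrices whose kernel is spanned by $\phi_\lambda$ and whose other eigenvalues are at least $\Delta>0$, for all $0\le\lambda\le1$.
Let $C^\theta_\lambda$ be a smooth family of real matrices that does not depend on $T$.
Fix an integer $r\ge0$ and a smooth increasing schedule with $\lambda(0)=0$, $\lambda(1)=1$, and $\lambda^{(j)}(1)=0$ for $1\le j\le r$.
Then, as $T\to\infty$,
\begin{equation}
  H^2(q_T,\rho_1)=\frac{A}{T^{2r+2}}+O(T^{-2r-5/2}),
  \label{eq:main}
\end{equation}
where
\begin{equation}
  A=\frac{[\lambda^{(r+1)}(1)]^2}{2}
  \bigl\|\mathcal R_1^{r+1}Q_1\delta C_1\phi_1\bigr\|^2.
  \label{eq:coefficient}
\end{equation}
In particular, $H^2(q_T,\rho_1)=O(T^{-2r-2})$.
For the schedule $\lambda_r(s)=1-(1-s)^{r+1}$, the first factor in Eq.~(\ref{eq:coefficient}) is $[(r+1)!]^2/2$.
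\end{proposition}

\begin{proof}
All implied constants are independent of $s$ and $T$, and a subscript $\lambda$ means $\lambda(s)$ wherever $s$ appears.
Split the residual into its parts parallel and orthogonal to the ground state:
\[
  \delta C_\lambda\phi_\lambda=m_\lambda\phi_\lambda+f_\lambda,
  \qquad f_\lambda=Q_\lambda\delta C_\lambda\phi_\lambda.
\]
Replacing $C^\theta_\lambda$ by $C^\theta_\lambda-m_\lambda$ multiplies $\chi_s$ by the positive number $\exp(-\int_0^{\lambda(s)}m_\mu\,d\mu)$.
This changes neither $q_T$ nor $f_\lambda$, so we may assume $m_\lambda=0$.
Since $\widehat H_\lambda\phi_\lambda=0$ and $\partial_\lambda\phi_\lambda=C_\lambda\phi_\lambda$, the deviation $w_s=\chi_s-\phi_\lambda$ then satisfies
\begin{equation}
  \partial_sw_s=\bigl[-T\widehat H_\lambda+\lambda'C^\theta_\lambda\bigr]w_s+\lambda'f_\lambda,
  \qquad w_0=0,
  \label{eq:deviation}
\end{equation}
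with $f_\lambda\perp\phi_\lambda$.

\emph{Step 1: the deviation is small.}
Let $M$ bound both $\|\lambda'C^\theta_\lambda\|$ and $\|\lambda'f_\lambda\|$.
Take the inner product of Eq.~(\ref{eq:deviation}) with $w_s$.
Using the gap and $\langle w_s,f_\lambda\rangle=\langle Q_\lambda w_s,f_\lambda\rangle$, and then completing the square, we get
\begin{align}
  \tfrac12\partial_s\|w_s\|^2
  &\le-T\Delta\|Q_\lambda w_s\|^2+M\|Q_\lambda w_s\|+M\|w_s\|^2
  \nonumber\\
  &\le\frac{M^2}{4T\Delta}+M\|w_s\|^2.
  \label{eq:energy}
\end{align}
Gronwall's inequality gives
\begin{equation}
  \sup_{0\le s\le1}\|w_s\|=O(T^{-1/2}).
  \label{eq:crude}
\end{equation}

\emph{Step 2: freezing at the endpoint.}
Put $y=1-s$ and $\kappa=(-1)^r\lambda^{(r+1)}(1)$.
By Taylor's theorem,
\[
  \lambda'(s)=\kappa\frac{y^r}{r!}+O(y^{r+1}),
  \qquad 1-\lambda(s)=O(y^{r+1}).
\]
Hence $\widehat H_1-\widehat H_\lambda$ and $f_1-f_\lambda$ are $O(y^{r+1})$, and Eq.~(\ref{eq:deviation}) reads
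\begin{equation}
  \partial_sw_s=-T\widehat H_1w_s+\kappa\frac{y^r}{r!}f_1+g_s,
  \label{eq:frozen}
\end{equation}
where, by Eq.~(\ref{eq:crude}),
\begin{align}
  g_s&=\bigl[T(\widehat H_1-\widehat H_\lambda)+\lambda'C^\theta_\lambda\bigr]w_s+O(y^{r+1})
  \nonumber\\
  &=O\bigl(T^{1/2}y^{r+1}+T^{-1/2}y^r\bigr)\qquad(T\ge1).
  \label{eq:g}
\end{align}
The matrix $\widehat H_1$ is constant and commutes with $Q_1$, so variation of constants gives
\begin{equation}
  Q_1w_1=\int_0^1e^{-Ty\widehat H_1}Q_1
  \Bigl(\kappa\frac{y^r}{r!}f_1+g_{1-y}\Bigr)\,dy.
  \label{eq:duhamel}
\end{equation}
Now use $\|e^{-Ty\widehat H_1}Q_1\|\le e^{-T\Delta y}$ and
\begin{equation}
  \int_0^\infty\frac{y^k}{k!}e^{-TEy}\,dy=(TE)^{-k-1}\qquad(E>0).
  \label{eq:gamma}
\end{equation}
With $E=\Delta$, Eqs.~(\ref{eq:g}) and (\ref{eq:gamma}) show that $g$ contributes $O(T^{-r-3/2})$ to Eq.~(\ref{eq:duhamel}).
Extending the integral of the $f_1$ term to $[0,\infty)$ costs an exponentially small error.
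Applying Eq.~(\ref{eq:gamma}) to each nonzero eigenvalue $E$ of $\widehat H_1$ therefore yields
\begin{equation}
  Q_1w_1=\kappa\,T^{-r-1}\mathcal R_1^{r+1}f_1+O(T^{-r-3/2}).
  \label{eq:amplitude}
\end{equation}

\emph{Step 3: the Hellinger distance.}
By Eq.~(\ref{eq:crude}), $\chi_1=\phi_1+O(T^{-1/2})$.
Thus $\|\chi_1\|$ and $c=\langle\phi_1,\varphi_1\rangle$ are both $1+O(T^{-1/2})$.
The finitely many entries of $\phi_1$ are positive, so those of $\varphi_1$ are positive for large $T$, and $\sqrt{q_T}=\varphi_1$.
Since $1-c^2=\|Q_1\varphi_1\|^2$ and $Q_1\chi_1=Q_1w_1$,
\begin{align*}
  H^2(q_T,\rho_1)=1-c
  &=\frac{\|Q_1w_1\|^2}{(1+c)\|\chi_1\|^2}\\
  &=\bigl[\tfrac12+O(T^{-1/2})\bigr]\|Q_1w_1\|^2.
\end{align*}
Inserting Eq.~(\ref{eq:amplitude}) proves Eqs.~(\ref{eq:main}) and (\ref{eq:coefficient}).
For $\lambda_r$ we have $\lambda_r'(s)=(r+1)y^r$, and so $\kappa=(r+1)!$.
\end{proof}

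{\it Discussion.---}
The order $r$ enters the proof only through the power of $y$ under the integral.
We never differentiate an excited eigenvector or a resolvent, and crossings among excited levels play no role.
Whatever the value of $r$, it suffices that $\widehat H_\lambda$, $C^\theta_\lambda$, and $\partial_\lambda\phi_\lambda$ be Lipschitz in $\lambda$.
For the schedule $\lambda_r$, the proof also applies to every real $r\ge0$, with factorials read as Gamma functions and $\kappa=\Gamma(r+2)$.

The gap before the final time is used only in Step~1, and it may even close there.
Keep $\phi_\lambda$ smooth and positive, and let $\Delta_\lambda\ge0$ be the lowest eigenvalue of $\widehat H_\lambda$ on $\phi_\lambda^\perp$.
Suppose that $\Delta_1>0$ and that $\Delta_{\lambda(s)}=0$ for only finitely many $s$.
The first line of Eq.~(\ref{eq:energy}) holds with $\Delta_\lambda$ in place of $\Delta$.
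Adding $\|w_s\|^2-\|Q_\lambda w_s\|^2\ge0$ to its right side before completing the square gives
\[
  \tfrac12\partial_s\|w_s\|^2
  \le\frac{M^2}{4(1+T\Delta_{\lambda(s)})}+(M+1)\|w_s\|^2.
\]
By Gronwall's inequality and dominated convergence, $\eta_T=\sup_s\|w_s\|$ tends to zero.
Steps~2 and~3 go through with $\Delta_1$ in place of $\Delta$ and $\eta_T+T^{-1}$ in place of $T^{-1/2}$.
Equation~(\ref{eq:main}) therefore holds with the same $A$ and remainder $o(T^{-2r-2})$.
Munoz-Bauza, Campos Venuti, and Lidar\cite{MunozBauza} observed numerically that the exponent is likewise insensitive to an interior gap closing for Liouvillian dynamics.

As in Ohzeki's statement, the grid and $r$ are fixed while $T\to\infty$.
The constants depend on both, and we make no claim of uniformity under grid refinement.

\end{document}
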